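# The optimal convergence factor for quadratic minimization on adaptively refined subspaces

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction · 2 Notation · 3 Lower bound for all methods · 4 Accelerated gradient method · 5 Galerkin method · 6 Inexact Galerkin method · 7 Randomized accelerated gradient method

## 1 Introduction

Let $X$ be a real Hilbert space and let $f:X\to\mathbb R$ be $\mu$-strongly convex with $L$-Lipschitz gradient, for instance the energy of an elliptic boundary value problem. We write $x^*$ for its minimizer and suppose $\kappa=L/\mu>1$. For quadratic $f$, the best worst-case convergence factor of a method using full gradients is [1, 2]

$$\rho_0=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},$$

which corresponds to $O(\sqrt\kappa)\ln(1/\varepsilon)$ iterations.

The manuscript [3] seeks the same count when the iterates lie in subspaces $X_0\subset X_1\subset\cdots$ generated as in adaptive finite element methods (AFEM). If the error estimator is exact, a refinement called at $y\in X_k$ guarantees

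$$\|(I-P_{k+1})\nabla f(y)\|\leqslant q\,\|(I-P_k)\nabla f(y)\|,\qquad 0<q<1,\tag{1}$$

where $P_k$ is the orthogonal projector on $X_k$. This is Dörfler's criterion [4] with parameter $\theta=1-q^2$. The counts stated in [3], with or without momentum, are at best of order $\kappa\ln(1/\varepsilon)$.

We determine how far they can be improved. For quadratic $f$, the best factor per refinement that any method can guarantee under (1) is exactly

$$\rho_*=\frac{\rho_0+q}{1+q\rho_0},\qquad\text{equivalently}\qquad \frac{1+\rho_*}{1-\rho_*}=\sqrt\kappa\;\frac{1+q}{1-q}.\tag{2}$$

The lower bound (Theorem 1) comes from a one-dimensional diffusion problem with minimal Dörfler marking of sine modes. It allows unlimited work between refinements. The factor is attained by an explicit method with one projected gradient and one refinement per step (Theorem 2).

The point $y$ at which one refines is decisive. For the standard loop, which refines at the Galerkin solutions, we also find the exact worst-case factor $\rho_G$ on quadratics (Theorem 3). It satisfies

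$$\frac{\theta}{\kappa}\leqslant 1-\rho_G^2\leqslant\frac{4\theta}{(1-\theta)\kappa}.\tag{3}$$

Thus, for fixed $\theta$, even exact solves give no acceleration. The obstruction persists if the algebraic error is small compared with the estimator whenever one refines (Theorem 4). In particular, the refinement test of [3], with the parameter required there for optimal complexity, excludes a count of order $\sqrt\kappa$ for every solver that has the descent property of a gradient step (Corollary 2).

Finally, for general $f$ and general reliable and efficient estimators, a randomized method reaches the count sought in [3] in expectation (Theorem 5).

The left inequality in (3) is the classical one-step contraction of adaptive Galerkin methods [5, 6]. Faster contraction is obtained in [6, 7] by enlarging the marked set, using decay properties of the stiffness matrix. For inexact solvers see [8, 9]. A related loss of acceleration is known for conjugate gradients with variable preconditioning [10]. Condition (1) also resembles gradient compression, for which there are sharp rates without momentum [11, 12] and accelerated schemes [11, 13]; those models have no nested subspaces. To our knowledge, the factors $\rho_*$ and $\rho_G$ are new.

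We count refinements and iterations, and make no claim about the dimensions of the spaces generated by the new methods. The exact global factor for non-quadratic $f$ remains open.

## 2 Notation

Let $\mathcal S$ be the class of functions introduced above, $f^*=f(x^*)$, and let $\mathcal Q\subset\mathcal S$ consist of the quadratic ones. For $f\in\mathcal Q$ we have $\nabla f(x)=A(x-x^*)$ with $A$ self-adjoint and $\mu\leqslant A\leqslant L$. We put $\|x\|_A^2=\langle Ax,x\rangle$. The Galerkin solution in a closed subspace $Y$ is the minimizer of $f$ on $Y$.

The framework of [3] consists of an estimator $\eta$ and a routine $Y^+=\mathbf{REF}(Y,y)\supset Y$ such that, for $y,z\in Y$ and $y^+\in Y^+$,

$$\begin{aligned}
C_{\rm eff}^{-1}\eta(y,Y)&\leqslant\|(I-P_Y)\nabla f(y)\|\leqslant C_{\rm rel}\,\eta(y,Y),&&\text{(H1)}\\
\eta^2(y^+,Y^+)&\leqslant q_{\rm red}\,\eta^2(y,Y)+C_{\rm stab}^2\|y^+-y\|^2,\quad q_{\rm red}<1,&&\text{(H2)}\\
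|\eta(y,Y)-\eta(z,Y)|&\leqslant C_{\rm stab}\|y-z\|.&&\text{(E3)}
\end{aligned}$$

Except in Section 7, we use the exact estimator $\eta(y,Y):=\|(I-P_Y)\nabla f(y)\|$ and assume

$$\eta(y,Y^+)\leqslant q\,\eta(y,Y),\qquad 0<q<1,\qquad\theta:=1-q^2.\tag{R}$$

Taking $y^+=y$ in (H2) gives (R) with $q^2=q_{\rm red}$. Conversely, (R) and Young's inequality give (H1), (H2) and (E3) for every $q_{\rm red}\in(q^2,1)$, with $C_{\rm rel}=C_{\rm eff}=1$ and $C_{\rm stab}^2=L^2q_{\rm red}/(q_{\rm red}-q^2)$.

An *adaptive method* starts from $x_0\in X_0$, changes its space only by calling **REF** at a point of the current space, and returns a point of the current space. It may be randomized and may know $f$ completely.

For $0<r<1$ let $w_r(\omega):=|1-re^{i\omega}|^2=1-2r\cos\omega+r^2$. We recall

$$\frac{1-r^2}{w_r(\omega)}=1+2\sum_{j\geqslant1}r^j\cos j\omega.\tag{4}$$

Our *model problem* is posed in $X=H^1_0(0,\pi)$, with $\langle x,y\rangle=\int_0^\pi x'y'$ and orthonormal basis $\varphi_j=\sqrt{2/\pi}\,\sin(j\omega)/j$. Given a coefficient $\mu\leqslant\sigma\leqslant L$ and $0<\rho<1$, let

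$$f(x)=\frac12\int_0^\pi\sigma\,|(x-x^*)'|^2,\qquad x^*=\sum_{j\geqslant1}\rho^j\varphi_j.$$

Then $f\in\mathcal Q$ is, up to a constant, the energy of an equation $-(\sigma x')'=F$. Its matrix is

$$A_{ij}=\hat\sigma_{|i-j|}+\hat\sigma_{i+j},\qquad \hat\sigma_n:=\frac1\pi\int_0^\pi\sigma\cos n\omega\,d\omega.\tag{5}$$

The routine **REF** adds a smallest set of basis functions for which (R) holds, preferring the lowest frequencies if there is a choice. Let $Y_k=\operatorname{span}\{\varphi_1,\dots,\varphi_k\}$, $X_0=Y_0=\{0\}$ and $x_0=0$. Then

$$\|x-x^*\|\geqslant\rho^n\|x_0-x^*\|\qquad\forall x\in Y_n.\tag{6}$$

## 3 Lower bound for all methods

**Theorem 1.** *Consider the model problem with*

$$\rho=\rho_*,\qquad \sigma=\mu\,\frac{(1-q)^2}{(1-\rho)^2}\,\frac{w_\rho}{w_q}.$$

*Then $\mu\leqslant\sigma\leqslant L$, and the output $x$ of any adaptive method with at most $n$ calls of* **REF** *satisfies*

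$$\|x-x^*\|\geqslant\rho_*^{\,n}\,\|x_0-x^*\|.$$

**Remark 1.** *For large $\kappa$, reducing the error by the factor $\varepsilon$ therefore takes at least about $\frac{1+q}{1-q}\frac{\sqrt\kappa}{2}\ln(1/\varepsilon)$ refinements. The limit $q\to0$ is the tridiagonal example of [1]. Toeplitz matrices with symbols of this form appear in [6, Property 2.3], as majorants for the decay of inverse matrices.*

*Proof.* Since $w_\rho-(\rho/q)w_q$ is constant, $\sigma$ is a linear combination of $1$ and $1/w_q$. It is therefore monotone on $[0,\pi]$, and (2) gives $\sigma(0)=\mu$ and $\sigma(\pi)=L$.

By (4) there is a constant $\beta$ with $\hat\sigma_n=\beta q^n$ for $n\geqslant1$. Hence (5) gives

$$A_{ij}=\beta\,(q^{-j}+q^j)\,q^i\qquad(i>j).$$

Again by (4), $(x^*)'$ is a linear combination of $1$ and $1/w_\rho$. Thus $\sigma(x^*)'$ is a linear combination of $1$ and $1/w_q$, and $\langle Ax^*,\varphi_i\rangle=\beta'q^i$ for all $i\geqslant1$, with a constant $\beta'$.

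Consequently, for every $y\in Y_k$ there is a scalar $c(y)$ such that

$$(I-P_{Y_k})\nabla f(y)=c(y)\sum_{i>k}q^i\varphi_i.$$

It follows that $\eta(y,Y_{k+1})=q\,\eta(y,Y_k)$. So $\mathbf{REF}(Y_k,y)$ equals $Y_{k+1}$ if $c(y)\neq0$, and $Y_k$ otherwise. We conclude by (6). $\square$

## 4 Accelerated gradient method

The method keeps two running combinations of the iterates, one with positive and one with alternating weights. It takes a long gradient step from the first and a short one from the second.

---

**Algorithm 1:** Adaptive **AGM** with averaged marking

Inputs: $X_0$, $x_0\in X_0$, $\mu$, $L$, $q$. Set $\rho=\rho_*$, $y_0^+=y_0^-=x_0$ and $k=0$.

(1) $X_{k+1}=\mathbf{REF}(X_k,y_k)$ with $y_k=\dfrac{\sqrt\kappa\,y_k^++y_k^-}{\sqrt\kappa+1}$.

(2) $x_{k+1}=\dfrac{1-\rho}{2}\Big(y_k^+-\dfrac1\mu P_{k+1}\nabla f(y_k^+)\Big)+\dfrac{1+\rho}{2}\Big(y_k^--\dfrac1L P_{k+1}\nabla f(y_k^-)\Big)$.

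(3) $y_{k+1}^\pm=\pm\rho\,y_k^\pm+(1\mp\rho)\,x_{k+1}$.

(4) Replace $k$ by $k+1$ and repeat.

---

For $f\in\mathcal Q$, the two gradients in step (2) combine into a multiple of the gradient at a single point.

For the analysis let

$$c_+=\frac{1-q}{1-\rho},\qquad c_-=\frac{1+q}{1+\rho}.$$

By (2) we have $c_+=\sqrt\kappa\,c_-$ and $c_-\leqslant1$. We set $\nu:=\mu c_+^2=Lc_-^2$ and introduce the rescaled quantities

$$e_k=\rho^{-k}(x_k-x^*),\qquad e_k^\pm=\rho^{-k}(y_k^\pm-x^*),\qquad a_k=c_+Ae_k^+,\qquad b_k=c_-Ae_k^-,$$

$$s_k=(I-P_k)(a_k+b_k),\qquad d_k=(I-P_k)(a_k-b_k).$$

Since $\mu A\leqslant A^2\leqslant LA$, both brackets in

$$H_k:=\big(\|a_k\|^2-\nu\|e_k^+\|_A^2\big)+\big(\nu\|e_k^-\|_A^2-\|b_k\|^2\big)$$

are nonnegative. Our Lyapunov function is

$$\Lambda_k:=2qH_k+q^2\|s_k\|^2+\|d_k\|^2.$$

**Lemma 1.** *Let $f\in\mathcal Q$ and assume (R). Then*

$$\Lambda_{k+1}+8q^2\|P_{k+1}Ae_{k+1}\|^2\leqslant\Lambda_k.\tag{7}$$

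*This remains true if step (2) is replaced by the Galerkin solve in $X_{k+1}$.*

*Proof.* Write $P=P_{k+1}$, $Q=I-P$, $r=Ae_{k+1}$, $s'=Qs_k$ and $d'=Qd_k$. Step (3) reads $e_{k+1}^\pm=\pm e_k^\pm+(1\mp\rho)e_{k+1}$, so that

$$a_{k+1}=a_k+(1-q)r,\qquad b_{k+1}=-b_k+(1+q)r.\tag{8}$$

Expanding the four squares in $H_{k+1}$ gives

$$H_{k+1}-H_k=2\langle r,p-\nu v\rangle-4q\|r\|^2,$$

where

$$\begin{aligned}
p&=(1-q)a_k+(1+q)b_k,\\
v&=(1-\rho)e_k^++(1+\rho)e_k^--2\rho e_{k+1}\\
&=\rho^{-k}\big((1-\rho)y_k^++(1+\rho)y_k^--2x_{k+1}\big)\in X_{k+1}.
\end{aligned}$$

Step (2) says that

$$\nu v=P\big((1-\rho)c_+^2Ae_k^++(1+\rho)c_-^2Ae_k^-\big)=Pp.\tag{9}$$

For the Galerkin solve we have $Pr=0$ instead. In both cases $\langle r,p-\nu v\rangle=\langle r,Qp\rangle$. As the spaces are nested, $Qp=s'-qd'$, and therefore

$$2q(H_{k+1}-H_k)=4q\langle r,s'-qd'\rangle-8q^2\|r\|^2.\tag{10}$$

Next, (8) yields

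$$s_{k+1}=d'+2Qr,\qquad d_{k+1}=s'-2qQr,\tag{11}$$

and hence

$$q^2\|s_{k+1}\|^2+\|d_{k+1}\|^2=\|s'\|^2+q^2\|d'\|^2-4q\langle r,s'-qd'\rangle+8q^2\|Qr\|^2.$$

On adding (10), the mixed terms cancel:

$$\Lambda_{k+1}+8q^2\|Pr\|^2=2qH_k+\|s'\|^2+q^2\|d'\|^2.$$

By the choice of $y_k$ we have $a_k+b_k=(c_++c_-)\rho^{-k}\nabla f(y_k)$. Thus (R) means

$$\|s'\|\leqslant q\|s_k\|.\tag{12}$$

Together with $\|d'\|\leqslant\|d_k\|$, this proves (7). $\square$

**Theorem 2.** *Let $f\in\mathcal Q$ and let* **REF** *satisfy (R). Then Algorithm 1, with step (2) or with Galerkin solves, satisfies*

$$\|\nabla f(x_n)\|\leqslant\frac{1+q}{q}\,\sqrt\kappa\;\rho_*^{\,n}\,\|\nabla f(x_0)\|\qquad\forall n\in\mathbb N.$$

**Remark 2.** *Since $\mu\|x-x^*\|\leqslant\|\nabla f(x)\|\leqslant L\|x-x^*\|$, Theorems 1 and 2 agree up to a constant independent of $n$. The idea of covering an explicit step and a subspace minimization by one proof is due to Drori and Taylor [14].*

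*Proof.* In the notation of the preceding proof, (11) gives $2Qr=s_{k+1}-d'$. Hence, by (7),

$$4q^2\|r\|^2\leqslant4q^2\|Pr\|^2+2q^2\|s_{k+1}\|^2+2q^2\|d_k\|^2\leqslant4\Lambda_k\leqslant4\Lambda_0.$$

Since $e_0^+=e_0^-=e_0$, we have $H_0=(c_+^2-c_-^2)\|Ae_0\|^2$ and

$$\Lambda_0\leqslant\big(q(c_++c_-)+c_+-c_-\big)^2\|Ae_0\|^2\leqslant(1+q)^2\kappa\,\|Ae_0\|^2.$$

It remains to recall that $r=\rho^{-k-1}\nabla f(x_{k+1})$ and $Ae_0=\nabla f(x_0)$. $\square$

The same factor governs local convergence for nonlinear problems.

**Corollary 1.** *Let $f\in\mathcal S$, let $\nabla f$ be Fréchet differentiable at $x^*$, and assume (R). Let $\rho_*<\bar\rho<1$. Run Algorithm 1 with inputs $0<\mu'<\mu$ and $L'>L$ whose factor (2) is $\rho<\bar\rho$. Then there is $C$ such that $\|x_n-x^*\|\leqslant C\bar\rho^{\,n}\|x_0-x^*\|$ for all $n$, provided $x_0$ is close enough to $x^*$.*

*Proof.* Define $\Lambda_k$ with $\mu'$, $L'$ and $A=\nabla^2f(x^*)$. The spectrum of $A$ lies in $[\mu,L]\subset(\mu',L')$. Hence $\rho^{2k}\Lambda_k$ is equivalent to $\epsilon_k^2:=\|y_k^+-x^*\|^2+\|y_k^--x^*\|^2$, uniformly in the spaces. Moreover, $\|x_{k+1}-x^*\|=O(\epsilon_k)$.

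The proof of Lemma 1 uses $\nabla f(x)=A(x-x^*)$ only in (9) and (12). Both now hold up to an error $\rho^{-k}o(\epsilon_k)$. Therefore $\Lambda_{k+1}\leqslant(\bar\rho/\rho)^2\Lambda_k$ whenever $\rho^{2k}\Lambda_k$ is below a fixed threshold. As $\bar\rho<1$, this smallness persists by induction. $\square$

## 5 Galerkin method

---

**Algorithm 2:** Adaptive Galerkin method

Input: $X_0$. Set $k=0$.

(1) $x_k=\operatorname{argmin}_{x\in X_k}f(x)$.

(2) $X_{k+1}=\mathbf{REF}(X_k,x_k)$.

(3) Replace $k$ by $k+1$ and repeat.

---

The worst-case factor of this loop is determined by a scalar extremal problem. Let $\mathrm M$ denote the mean value over $(-\pi,\pi)$. For $0<\rho<1$ define

$$\Theta(\rho):=\sup\left\{\frac{\exp \mathrm M[\ln\sigma]}{\mathrm M[\sigma/w_\rho]}\ \middle|\ \sigma\text{ measurable},\ \mu\leqslant\sigma\leqslant L\right\}.$$

**Lemma 2.** *The function $\Theta$ is continuous and*

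$$\left(1+\frac{(\rho-\rho_0)^2}{1-\rho^2}\right)^{-1}\leqslant\Theta(\rho)\leqslant\kappa(1-\rho^2).\tag{13}$$

*The supremum is attained by a function satisfying*

$$\sigma=\min\{L,\max\{\mu,c\,w_\rho\}\},\qquad c=\mathrm M[\sigma/w_\rho].\tag{14}$$

*Proof.* For $m>0$ we have $-\ln m=\max_{c>0}(1-\ln c-m/c)$, with unique maximizer $c=m$. Thus

$$\ln\Theta(\rho)=\sup_{c,\sigma}\Big(1-\ln c+\mathrm M\Big[\ln\sigma-\frac{\sigma}{cw_\rho}\Big]\Big).$$

For fixed $c$, the first formula in (14) maximizes the integrand pointwise. Since $\mathrm M[1/w_\rho]=1/(1-\rho^2)$, we may restrict $(1-\rho^2)c$ to the compact interval $[\mu,L]$. This gives continuity and a maximizing pair, which necessarily satisfies $c=\mathrm M[\sigma/w_\rho]$.

The upper bound in (13) follows from $\mu\leqslant\sigma\leqslant L$. For the lower bound take $\sigma=\mu w_{\rho_0}/(1-\rho_0)^2$. Then use $\mathrm M[\ln w_{\rho_0}]=0$ and Parseval's identity for

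$$\frac{1-\rho_0z}{1-\rho z}=1+\frac{(\rho-\rho_0)z}{1-\rho z}.\qquad\square$$

**Theorem 3.** *The equation $\Theta(\rho)=\theta$ has a unique solution $\rho_G\in(\rho_0,1)$, and it satisfies (3). For every $f\in\mathcal Q$ and every* **REF** *satisfying (R), Algorithm 2 gives*

$$\|\nabla f(x_n)\|\leqslant\frac{\sqrt\kappa}{q}\,\rho_G^{\,n}\,\|\nabla f(x_0)\|\qquad\forall n\in\mathbb N.\tag{15}$$

*Conversely, there are $f\in\mathcal Q$ on $\ell^2$ and a run of Algorithm 2 that adds one coordinate per step, satisfies (R), and has*

$$\|\nabla f(x_n)\|=\rho_G^{\,n}\,\|\nabla f(x_0)\|\qquad\forall n\in\mathbb N.\tag{16}$$

**Remark 3.** *Let $\kappa=10^4$ and $\theta=1/2$. In the worst case, Algorithm 2 needs more than $4900$ refinements for each reduction of the error by the factor $\mathrm e$, whereas Algorithm 1 asymptotically needs about $291$. With Galerkin solves, the two differ only in the point passed to* **REF**. *The proof of (15) is a frequency-domain argument in the spirit of [15].*

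*Proof.* By Lemma 2, $\Theta(\rho_0)\geqslant1$ and $\Theta(\rho)\to0$ as $\rho\to1$. Hence a solution $\rho\in(\rho_0,1)$ exists. It satisfies (3) by (13) and $0<\rho-\rho_0\leqslant2/\sqrt\kappa$. We prove (15) and (16) for an arbitrary such solution, which also implies uniqueness.

Let $\sigma$ and $c$ be as in (14). We use Szegő's factorization: the outer function

$$g(z)=\exp\Big(\frac12\,\mathrm M\Big[\frac{e^{i\omega}+z}{e^{i\omega}-z}\,\ln\sigma\Big]\Big)$$

and its reciprocal are bounded and holomorphic in the unit disc, and $|g|^2=\sigma$ almost everywhere on the circle [16, Chapter 17]. The Taylor coefficients of $g$ are real because $\sigma$ is even, and

$$g(0)^2=\exp\mathrm M[\ln\sigma]=\theta c.$$

*Upper bound.* Fix $n\geqslant1$ and let $r_k=\nabla f(x_k)$, so that $r_k\perp X_k$. Put $u_j=x_j-x_{j+1}$ for $0\leqslant j<n$, and $u_n=x_n-x^*$. Then $Au_j\perp X_j$ for all $j\leqslant n$, and $u_j\in X_{j+1}$ for $j<n$. Hence the $u_j$ are $A$-orthogonal. In the complexification of $X$ let

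$$D(\omega)=A\sum_{j=0}^n\rho^{-j}e^{-ij\omega}u_j,\qquad N=\sum_{j=0}^n\rho^{-2j}\|u_j\|_A^2.$$

The $A$-orthogonality and $\mu A\leqslant A^2\leqslant LA$ imply

$$\mu N\leqslant\|D(\omega)\|^2\leqslant LN\qquad\forall\omega.\tag{17}$$

For a bounded holomorphic function $\phi=\sum_{l\geqslant0}\phi_lz^l$, Parseval's identity gives

$$\mathrm M\big[|\phi|^2\|D\|^2\big]=\sum_{k=-\infty}^{n}\Big\|\sum_{j=\max\{k,0\}}^{n}\phi_{j-k}\,\rho^{-j}Au_j\Big\|^2.$$

We first take $\phi=1/(1-\rho z)$. The inner sum is $\rho^{-k}r_{\max\{k,0\}}$, so

$$\mathrm M\Big[\frac{\|D\|^2}{w_\rho}\Big]=\sum_{k=0}^n\rho^{-2k}\|r_k\|^2+\frac{\rho^2}{1-\rho^2}\|r_0\|^2.\tag{18}$$

Next we take $\phi=g(0)/g$, for which $\phi_0=1$. For $k=n$ the inner sum is $\rho^{-n}r_n$. For $0\leqslant k<n$ its projection on $X_{k+1}$ is $\rho^{-k}P_{k+1}r_k$, and (R) gives $\|P_{k+1}r_k\|^2\geqslant\theta\|r_k\|^2$. Therefore

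$$\mathrm M\Big[\frac{\theta c}{\sigma}\|D\|^2\Big]\geqslant\theta\sum_{k=0}^{n-1}\rho^{-2k}\|r_k\|^2+\rho^{-2n}\|r_n\|^2.$$

Subtracting $\theta$ times (18), we find

$$q^2\rho^{-2n}\|r_n\|^2-\frac{\theta\rho^2}{1-\rho^2}\|r_0\|^2\leqslant\theta\,\mathrm M\Big[\Big(\frac c\sigma-\frac1{w_\rho}\Big)\|D\|^2\Big].$$

By (14), the factor $c/\sigma-1/w_\rho$ is positive only where $\sigma=L$ and negative only where $\sigma=\mu$. By (17), the right-hand side is thus at most

$$\theta N\,\mathrm M\Big[\Big(\frac c\sigma-\frac1{w_\rho}\Big)\sigma\Big]=\theta N\big(c-\mathrm M[\sigma/w_\rho]\big)=0.$$

Since $\theta/(1-\rho^2)\leqslant\kappa$, we obtain (15).

*Lower bound.* Identify $\ell^2$ with the power series having real square-summable coefficients, and let $X_k$ be the polynomials of degree less than $k$. Let $T$ be multiplication by $g$, and set

$$f(x)=\tfrac12\|T^*x-\xi\|^2,\qquad \xi=\frac1{1-\rho z}.$$

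The operator $T$ is invertible and $\mu\leqslant T^*T\leqslant L$. The same bounds then hold for $A=TT^*$, so $f\in\mathcal Q$.

Both $T^*$ and its inverse leave $X_k$ invariant. The Galerkin solution therefore satisfies $T^*x_k=P_k\xi$, and

$$\nabla f(x_k)=-\rho^kz^kh,\qquad h=\frac{g}{1-\rho z}.$$

This gives (16). Finally, $\|h\|^2=c$ and $h(0)^2=\theta c$, so (R) holds with equality at each step. $\square$

## 6 Inexact Galerkin method

Stopping criteria in AFEM serve to bound the algebraic error by a multiple of the estimator [8, 9]. We consider adaptive methods that call $\mathbf{REF}(Y,y)$ only if

$$f(y)-\min_Yf\leqslant\frac{\gamma}{2L}\,\eta^2(y,Y).\tag{S}$$

**Theorem 4.** *Let $\gamma\geqslant0$ and suppose*

$$\delta:=\frac{(2\sqrt\theta+\sqrt\gamma)^2}{(1-\theta)\,\kappa}<1.$$

*Consider the model problem with $\sigma=\mu w_{\rho_0}/(1-\rho_0)^2$ and $\rho=\max\{\rho_0,\sqrt{1-\delta}\}$. The output $x$ of any adaptive method that obeys (S) and makes at most $n$ calls of* **REF** *satisfies*

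$$\|x-x^*\|^2\geqslant(1-\delta)^n\|x_0-x^*\|^2.$$

**Remark 4.** *For fixed $\theta$, a count of order $\sqrt\kappa\ln(1/\varepsilon)$ thus requires $\gamma$ of order at least $\sqrt\kappa$. In the example, an accurate solve in $Y_k$ creates a large residual in the mode $k+1$. This mode alone satisfies Dörfler's criterion, although the error is spread over many modes.*

*Proof.* Write $\tau=\rho_0$. Conditions (R) and (S) are invariant under scaling of $f$, so we may suppose $\sigma=w_\tau$ and $L=(1+\tau)^2$. By (5), $A$ is tridiagonal with entries $-\tau,\ 1+\tau^2,\ -\tau$.

Let $B=(\rho-\tau)/\sqrt{1-\rho^2}$. Either $B=0$, or $1-\rho^2=\delta$ and $B\leqslant2/\sqrt{\kappa\delta}$. In both cases

$$\big(\sqrt\theta+\tfrac12\sqrt\gamma\big)B\leqslant q.\tag{19}$$

Let $u$ be the Galerkin solution in $Y_k$, and let $e_j$ be the coefficients of $e=x^*-u$, with $e_0=0$. We have $e_j=\rho^j$ for $j>k$. The equations $(Ae)_j=0$ for $1\leqslant j\leqslant k$ give

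$$e_j=\rho^{k+1}\frac{\tau^{-j}-\tau^j}{\tau^{-k-1}-\tau^{k+1}}\qquad(0\leqslant j\leqslant k+1).$$

In particular $e_k\leqslant\tau\rho^{k+1}$. With $m=\rho^{k+1}(1-\tau\rho)$, it follows that

$$(Ae)_{k+1}\geqslant m,\qquad (Ae)_j=m(\rho-\tau)\rho^{j-k-2}\quad(j\geqslant k+2).$$

Now let $y=u+v\in Y_k$ satisfy (S), and put $\eta=\eta(y,Y_k)$ and $v_0=0$. The coefficient of $-\nabla f(y)$ with index $k+1$ is $\alpha=(Ae)_{k+1}+\tau v_k$. The later coefficients do not depend on $v$. Hence

$$\eta^2=\alpha^2+m^2B^2,\qquad\eta(y,Y_{k+1})=mB.$$

Since $v_{k+1}=0$, condition (S) yields

$$v_k^2\leqslant\sum_{j=0}^k(v_j-\tau v_{j+1})^2=\|v\|_A^2\leqslant\frac{\gamma\eta^2}{(1+\tau)^2},$$

so that $\tau|v_k|\leqslant\frac12\sqrt\gamma\,\eta$.

Suppose that $Y_{k+1}$ violates (R), that is, $q\eta<mB$. Then $\alpha^2\leqslant\theta\eta^2$, and (19) leads to the contradiction

$$m\leqslant|\alpha|+\tau|v_k|\leqslant\big(\sqrt\theta+\tfrac12\sqrt\gamma\big)\eta<\big(\sqrt\theta+\tfrac12\sqrt\gamma\big)\frac{mB}{q}\leqslant m.$$

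Hence $\mathbf{REF}(Y_k,y)$ is $Y_k$ or $Y_{k+1}$, and (6) applies. $\square$

The algorithms of [3] compute $x_{k+1}\in X_k$ with a step size $t_k\geqslant\underline t>0$, and call $\mathbf{REF}(X_k,x_k)$ if

$$\eta^2(x_{k+1},X_k)>q_{\rm red}\,\eta^2(x_k,X_k)+\lambda t_k\big(f(x_k)-f(x_{k+1})\big).\tag{20}$$

**Corollary 2.** *Let $q^2\kappa>7$ and $\lambda\underline t^2\geqslant32\kappa$. Suppose that a method refines by rule (20) and that its iterates $x_{k+1}\in X_k$ satisfy*

$$f(x_k)-f(x_{k+1})\geqslant\frac{\underline t}{2}\|P_k\nabla f(x_k)\|^2.\tag{21}$$

*On the problem of Theorem 4 with $\gamma=1/4$, its output $x$ after at most $n$ refinements satisfies*

$$\|x-x^*\|^2\geqslant\Big(1-\frac{7}{q^2\kappa}\Big)^n\|x_0-x^*\|^2.$$

**Remark 5.** *The complexity statements [3, Theorems 2 and 4] require $\lambda\underline t^2\geqslant8\kappa^2(1-q_{\rm red})$. This implies our condition on $\lambda$ once $\kappa\geqslant4/(1-q_{\rm red})$. Inequality (21) holds for the gradient method of [3] and for any momentum method safeguarded by a gradient step. The unmodified momentum iteration of [3] need not satisfy (21), and the corollary makes no claim about it.*

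*Proof.* Let $u$ be the Galerkin solution in $X_k$ and $\Delta=f(x_k)-f(u)$. We have $\|P_k\nabla f(x_k)\|^2\geqslant2\mu\Delta$. For $x\in X_k$ we also have

$$\|\nabla f(x)-\nabla f(u)\|^2\leqslant2L\big(f(x)-f(u)\big).$$

Since $f(x_{k+1})\leqslant f(x_k)$, this implies $\|\nabla f(x_{k+1})-\nabla f(x_k)\|^2\leqslant8L\Delta$. At a refinement step, (20) and (21) therefore give

$$32L\Delta\leqslant\lambda\underline t^2\mu\Delta\leqslant\eta^2(x_{k+1},X_k)\leqslant2\eta^2(x_k,X_k)+16L\Delta.$$

So (S) holds with $\gamma=1/4$, and Theorem 4 applies with $\delta\leqslant7/(q^2\kappa)$. $\square$

## 7 Randomized accelerated gradient method

We now allow any $f\in\mathcal S$ and any estimator satisfying (H1) and (H2). Let $m$ be the smallest positive integer with $C_{\rm rel}^2C_{\rm eff}^2\,q_{\rm red}^m\leqslant1/4$.

The method combines two known tools. One is the randomly truncated telescoping sum of [17], applied to inexact gradients for instance in [18]. The other is acceleration with unbiased gradients of bounded relative variance [19]. The additional observation is that repeated calls of **REF** supply such a gradient at an expected cost independent of $\kappa$.

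---

**Algorithm 3:** Adaptive **AGM** with random refinement depth

Inputs: $X_0$, $x_0\in X_0$, $\mu$, $L$, $m$. Set $\alpha=1/\sqrt{2\kappa}$, $z_0=x_0$ and $k=0$.

(1) $y_k=(x_k+\alpha z_k)/(1+\alpha)$. Draw $J\geqslant1$ independently with $\mathbb P(J=i)=2^{-i}$.

(2) Let $Z_0=X_k$. For $i=1,\dots,J$, obtain $Z_i$ from $Z_{i-1}$ by $m$ calls of **REF** at $y_k$. Set $X_{k+1}=Z_J$.

(3) $h_1=P_{Z_1}\nabla f(y_k)$ and $h_i=(P_{Z_i}-P_{Z_{i-1}})\nabla f(y_k)$ for $2\leqslant i\leqslant J$.

(4) $x_{k+1}=y_k-\frac1Lh_1$ and $z_{k+1}=(1-\alpha)z_k+\alpha y_k-\frac\alpha\mu\sum_{i=1}^J2^{i-1}h_i$.

(5) Replace $k$ by $k+1$ and repeat.

---

**Theorem 5.** *Let $f\in\mathcal S$ and assume (H1) and (H2). Then $n$ iterations of Algorithm 3 make $2mn$ calls of* **REF** *in expectation, and*

$$\mathbb E\,f(x_n)-f^*\leqslant2\Big(1-\frac1{\sqrt{2\kappa}}\Big)^n\big(f(x_0)-f^*\big).$$

**Remark 6.** *Only the case $y^+=y$ of (H2) is used. Under (R) we have $m=O(1/(1-q))$. For $\kappa\geqslant2$ and $\varepsilon\to0$, the expected number of refinements then has the order $\frac{\sqrt\kappa}{1-q}\ln(1/\varepsilon)$ of the lower bound in Theorem 1.*

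*Proof.* The number of calls follows from $\mathbb EJ=2$. We condition on the first $k$ iterations, write $g=\nabla f(y_k)$, and continue the sequences $Z_i$ and $h_i$ to all $i$.

By (H1), (H2) and the choice of $m$, we have $\|(I-P_{Z_i})g\|^2\leqslant4^{-i}\|g\|^2$. The $h_i$ are orthogonal and sum to $g$. Since $\mathbb P(J\geqslant i)=2^{1-i}$, the vector $\hat g=\sum_{i\leqslant J}2^{i-1}h_i$ satisfies $\mathbb E\hat g=g$ and

$$\mathbb E\|\hat g\|^2=\sum_{i\geqslant1}2^{i-1}\|h_i\|^2=\|g\|^2+\sum_{i\geqslant1}2^{i-1}\|(I-P_{Z_i})g\|^2\leqslant\frac32\|g\|^2.$$

Moreover, $\|h_1\|^2\geqslant\frac34\|g\|^2$, so that

$$f(x_{k+1})\leqslant f(y_k)-\frac{3}{8L}\|g\|^2.\tag{22}$$

Let $u=(1-\alpha)z_k+\alpha y_k$. Convexity of the squared norm and $\alpha^2=\mu/(2L)$ give

$$\frac\mu2\,\mathbb E\|z_{k+1}-x^*\|^2\leqslant\frac{(1-\alpha)\mu}2\|z_k-x^*\|^2+\frac{\alpha\mu}2\|y_k-x^*\|^2+\alpha\langle g,x^*-u\rangle+\frac3{8L}\|g\|^2.$$

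By step (1), $\alpha(x^*-u)=\alpha(x^*-y_k)+(1-\alpha)(x_k-y_k)$. Strong convexity thus yields

$$\alpha\langle g,x^*-u\rangle\leqslant\alpha f^*+(1-\alpha)f(x_k)-f(y_k)-\frac{\alpha\mu}2\|y_k-x^*\|^2.$$

Let $V_k=f(x_k)-f^*+\frac\mu2\|z_k-x^*\|^2$. Adding the last two inequalities to (22), we obtain $\mathbb EV_{k+1}\leqslant(1-\alpha)V_k$. The assertion follows by induction from $V_0\leqslant2(f(x_0)-f^*)$. $\square$
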